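# Distributed Learning of the Expected Welfare Optimum under Disturbances, with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents, each seeing only its own actions and payoffs, must find an efficient action profile while a random disturbance acts on the payoffs. Ramesh, Schmitt and Lygeros gave a finite-state rule for this problem. It requires the size of the disturbance to be known, and it selects the profiles that are best for the most favourable disturbance. We give a time-invariant finite-state rule whose stochastically stable profiles are exactly the maximisers of the *expected* welfare. The rule uses no messages, no shared clock and no information about the game, and it works from every initial state. The disturbance may be large and correlated in time, and interdependence is weakened to strong connectivity of a single influence graph. We also determine the memory that this task requires. If agents can shift one another's payoff distributions by $\gamma$, then $\Theta(\gamma^{-1}\ln(1/\delta))$ states per agent are necessary and sufficient to play optimally in all but a fraction $\delta$ of the iterations.

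## 1 Introduction

The components of a large engineered system often have no model of how they affect one another, and no convenient means of exchanging data. Each can try an action and measure its own performance. That measurement also reflects inputs that nobody controls, such as the traffic demand at a freeway ramp. The quantity of interest is then usually the total performance averaged over these inputs.

Without disturbances, the rule of Marden, Young and Pao [2] learns welfare-maximising profiles in interdependent games. Ramesh, Schmitt and Lygeros [1] extended it to i.i.d. disturbances from a finite set. Their agents know the largest payoff variation $\rho$ that the disturbance can cause, and at every profile they must be able to produce payoff changes larger than $\rho$. The selected profiles maximise the best-case welfare, and they can be the worst profiles on average (Example 1). Optimising the average welfare is left as future work in [1].

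We solve this problem with the same kind of rule, in which each agent is a time-invariant randomised automaton. There are two results.

- **Expected welfare (Theorem 4.2).** One family of rules selects exactly the maximisers of the expected welfare in every game with a strongly connected influence graph. The agents know neither $\rho$, nor their number, nor the iteration count. It is enough for one agent to alter another's payoff distribution at a single profile, by any amount.
- **Optimal memory (Theorem 4.3).** When tuned to a class of games, the rule attains long-run error $\delta$ with $O(\gamma^{-1}\ln(1/\delta))$ states per agent. No agent can manage with fewer, up to a constant factor, even if all the others have unlimited memory.

Moreover, no rule whose state space stays fixed as the perturbation vanishes can optimise the average welfare, even under the assumptions of [1]. Our results concern long-run behaviour and memory. We make no claim about regret or speed of convergence.

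Mood-based rules originate in trial and error learning [3, 4]. Menon and Baras [5] relaxed interdependence by adding a communication graph. For random payoffs, the closest work is that of Taupin, Leturc and Le Martret [6], whose agents average payoffs over blocks of iterations and compare binned averages. Bistritz and Leshem [7] run content/discontent dynamics inside growing epochs, in a collision model. Such schemes presuppose that the agents agree on where the blocks begin. Kiremitci, Donmez and Sayin [8] obtain logarithmic regret with common phases and one-bit broadcasts. Chasparis [9] studies perturbed automata with noisy measurements in weakly acyclic games. We know of no earlier rule that selects the exact expected-welfare optimum in general games with neither messages nor a common schedule, and of no earlier determination of the memory required.

Several of our ingredients are borrowed. The spreading of discontent and the acceptance probability $\varepsilon^{1-u}$ come from [2], and the fact that unanimous acceptance produces a Gibbs distribution is used in [8]. Signalling through payoffs is familiar from multi-player bandits [10]. The Poisson device for exponentiating a mean is a standard Bernoulli factory [14], and the resting mood imitates the refractory state of an excitable medium [15]. Our lower bound adapts the finite-memory argument of Hellman and Cover [11, 12], using the tree formula in the manner of Leighton and Rivest [13].

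Section 2 gives the model and the rule, and Section 3 collects known facts. Section 4 contains the theorems, Section 5 gives two examples and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Problem Formulation

The agents are $N=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has a finite action set $\mathcal A_i$ and a measurable utility $\mathcal U_i:\mathcal A\times\mathbb W\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$ and $\mathbb W$ is any measurable space. In step $k=0,1,\dots$ the agents play a profile $a_k$, and agent $i$ observes only its own action and its payoff $\mathcal U_i(a_k,w_k)$. The process $(w_k)$ is independent of the agents' private randomness.

**Assumption 2.1.** There are a probability measure $\mathbf P_w$ and a constant $\tau\ge0$ such that, for all measurable $f:\mathbb W\to[0,1]$, all $k\ge0$ and all $m\ge1$, almost surely
$$
\Big|\sum_{t=0}^{m-1}\Big(\mathbf E[f(w_{k+2t})\mid w_0,\dots,w_{k-1}]-\int f\,d\mathbf P_w\Big)\Big|\le\tau .
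$$

Every i.i.d. process satisfies this with $\tau=0$. It also holds for every finite irreducible Markov chain of odd period, such as an aperiodic chain or a Monday-to-Friday demand cycle. Indeed, the two-step chain is then irreducible, and a solution of its Poisson equation makes the sum telescope.

Define
$$
\mu_i(a)=\int\mathcal U_i(a,w)\,d\mathbf P_w,\qquad F_i(a,x)=\mathbf P_w\{\mathcal U_i(a,w)\le x\},\qquad \mathcal W(a)=\sum_{i\in N}\mu_i(a).
$$
Let $\mathcal A^*$ be the set of maximisers of the expected welfare $\mathcal W$. The game has *gap* $\Delta$ if $\mathcal W(a)\le\max\mathcal W-\Delta$ for all $a\notin\mathcal A^*$. The *error* of a learning rule is
$$
\limsup_{k\to\infty}\frac1k\sum_{t<k}\mathbf P(a_t\notin\mathcal A^*).
$$

An agent is an *automaton with $S$ states* if its entire memory is a variable with $S$ possible values. It draws its action from a distribution determined by its state. It draws its next state from a distribution determined by its state, action and payoff. These distributions do not depend on $k$.

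**Definition 2.2.** The *influence graph* has an edge $j\to i$, for $j\ne i$, if $F_i(a,\cdot)\ne F_i(a',\cdot)$ for some profiles $a,a'$ that differ only in coordinate $j$. The game is *connected* if this graph is strongly connected.

Let $X_q=\{0,1/q,\dots,(q-1)/q\}$. The game has *margin $\gamma\in(0,1]$ at resolution $q$* if the edges $j\to i$ for which $F_i(a,x)-F_i(a',x)\ge\gamma$, for some such $a,a'$ and some $x\in X_q$, form a strongly connected graph on $N$.

We now describe the rule. Its parameters are $0<\varepsilon\le1/e$, $c\ge1$ and positive integers $q,H$. Put
$$
L=\ln(1/\varepsilon),\qquad\theta=\varepsilon^c,\qquad r=2^{-H}.
$$
There are five moods: discontent ($\mathcal D$), resting ($\mathcal R$), vigilant ($\mathcal V$), testing ($\mathcal T$) and content ($\mathcal C$). Vigilant and content agents are called *listeners*. The moods have timer rates
$$
\lambda_{\mathcal D}=r\theta^{-4},\quad\lambda_{\mathcal R}=r\theta^{-3},\quad\lambda_{\mathcal V}=r\theta^{-2},\quad\lambda_{\mathcal C}=r\theta^{-1},\quad\lambda_{\mathcal T}=0,
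\tag{1}
$$
where $H$ is large enough that $\lambda_{\mathcal D}<1$.

The state of agent $i$ is $z_i=[\bar a_i,b_i,m_i,x_i,s_i,h_i]$. It consists of a baseline action $\bar a_i\in\mathcal A_i$, a working action $b_i\in\mathcal A_i$, a mood $m_i$, a threshold $x_i\in X_q$, a bit $s_i$ and an integer counter $h_i\ge0$. The counter is $0$ in moods $\mathcal D$ and $\mathcal R$, below $H$ for listeners, and at most $H$ in mood $\mathcal T$. The initial state is arbitrary.

In each step the agent plays $\bar a_i$ if $m_i=\mathcal D$ and $s_i=1$, and plays $b_i$ otherwise. It receives a payoff $u$ and tosses three independent coins: it *samples* with probability $\theta$, it *refreshes* with probability $\theta^2$, and its *timer rings* with probability $\lambda_{m_i}$. It then performs the following updates in order.

1. **Mood.**
   - $\mathcal D$: if the timer rings, draw $\bar a_i$ uniformly, set $b_i=\bar a_i$ and become resting.
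   - $\mathcal R$: if the timer rings, become vigilant.
   - $\mathcal V$ or $\mathcal C$: a sample is a *match* if $\mathbf 1\{u\le x_i\}=s_i$. A match increases $h_i$ by one, and any other sample resets it to $0$. If $h_i$ reaches $H$, become discontent; this is an *alarm*. Otherwise, if the timer rings, move from $\mathcal V$ to $\mathcal T$, or from $\mathcal C$ to $\mathcal D$.
   - $\mathcal T$: if $h_i=0$, become content; the test is *passed*. Otherwise, on a sample, decrease $h_i$ by one with probability $u$, and become discontent with probability $1-u$.

   On entering $\mathcal T$, set $h_i=\min\{K,H\}$, where $K$ is a fresh Poisson variable with mean $L$. On entering any other mood, set $h_i=0$.
2. **Bit.** Replace $s_i$ by $1-s_i$.
3. **Refresh.** If the agent refreshes, it redraws $x_i$ and $s_i$ uniformly. If it is now discontent, it also redraws $\bar a_i$ and $b_i$ independently and uniformly. In any other mood, it draws $b_i$ uniformly with probability $\theta$, and otherwise sets $b_i=\bar a_i$. A listener also resets $h_i$ to $0$.

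The idea is as follows. A discontent agent alternates between two actions. Under a constant profile, a sample is a match with probability close to $1/2$, *whatever the payoff distribution*. Under a suitable alternation this probability is close to $(1+\gamma)/2$ or larger. A long run of matches therefore reveals discontent, with no stored baseline payoff and no tolerance $\rho$. Occasional departures from the baseline expose influences that are invisible at the baseline profile, and they are too slow to be mistaken for alternation. Once discontent has reached everyone and died out, the agents hold a uniformly random profile $a$. Each then accepts it with probability close to $\varepsilon^{1-\mu_i(a)}$, without estimating $\mu_i(a)$.

**Remark 2.3 (the state space).** Agent $i$ has at most $6q(H+1)|\mathcal A_i|^2$ states. As in [1, 11], small transition probabilities are not counted as memory. The bits $s_i$ are private and are not aligned.

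## 3 Preliminaries

Suppose that the disturbance is i.i.d. and that the joint state has a unique stationary distribution for each small $\varepsilon$. Let $\nu^\varepsilon$ be the resulting law of the played profile. Following [16], we call a profile $a$ *stochastically stable* if $\lim_{\varepsilon\to0}\nu^\varepsilon(a)>0$.

In [1], the disturbance is i.i.d. with full support on a finite set, utilities lie in $[0,1)$, and $\rho=\max_{i,a,w,w'}|\mathcal U_i(a,w)-\mathcal U_i(a,w')|$. We call such a game *$\rho$-interdependent* if for all $a$, $w$ and nonempty $J\subsetneq N$ there are $i\notin J$, $a'_J$ and $w'$ with
$$
|\mathcal U_i(a'_J,a_{-J},w')-\mathcal U_i(a,w)|>\rho .
$$
The next statement is quoted only for comparison.

**Theorem 3.1 ([1]).** In a $\rho$-interdependent game, the stochastically stable profiles of the rule of [1] are the maximisers of $a\mapsto\max_w\sum_i\mathcal U_i(a,w)$.

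**Theorem 3.2 (Markov chain tree theorem; see [13]).** Let $M$ be a finite stochastic matrix with a single recurrent class. Its stationary probability at $z$ is proportional to $\sum_T\prod_{(y,y')\in T}M(y,y')$, where $T$ ranges over the spanning trees directed towards $z$.

Step $k$ takes the joint state $z_k$ at *time* $k$ to $z_{k+1}$. Let $\mathcal F_k$ be generated by the initial state and by all disturbances and private randomness of the steps before $k$. We use three standard facts. The first two also hold conditionally on the past at a stopping time.

- **(F1)** Let $\sigma\le\sigma'$ be stopping times, and let $Y_k\ge0$ satisfy $\mathbf E[Y_k\mid\mathcal F_k]\le\lambda$ on $\{\sigma\le k<\sigma'\}$. Then $\mathbf E\sum_{\sigma\le k<\sigma'}Y_k\le\lambda\,\mathbf E(\sigma'-\sigma)$, with equality if the conditional means equal $\lambda$. This holds because $\{\sigma\le k<\sigma'\}\in\mathcal F_k$, and $Y_k$ may depend on the future.
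- **(F2)** Suppose that each of a sequence of attempts has, given the past, expected duration at most $B$ and success probability at least $p$. Then the expected time to the end of the first successful attempt is at most $B/p$.
- **(F3)** The averages of a martingale difference sequence with bounded second moments converge to zero almost surely.

## 4 Learning the Expected Welfare Optimum

We first compare our hypothesis with that of [1] and state the theorems. We then analyse alarms and tests, and divide the trajectory into cycles. The long-run frequencies follow from the time that a cycle spends at each profile.

### 4.1 Main Results

**Lemma 4.1.** Every $\rho$-interdependent game is connected. Every connected game has some fixed margin $\gamma>0$ at all sufficiently large resolutions.

Connectedness is strictly weaker, even without disturbances. For instance, the binary game $\mathcal U_i(a)=\frac12\prod_ja_j$ is connected, but no single agent affects another at $a=0$.

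Define the empirical frequencies and the Gibbs distribution
$$
\phi_k(a)=\frac1k\sum_{t<k}\mathbf 1\{a_t=a\},\qquad\pi_\varepsilon(a)=\frac{\varepsilon^{-\mathcal W(a)}}{\sum_{a'}\varepsilon^{-\mathcal W(a')}} .
$$

**Theorem 4.2.** Let $g=g(\varepsilon)\le L$ be any positive integer function that tends to infinity as $\varepsilon\to0$. Run the rule with $c=q=g$ and $H=\lceil g^2L\rceil$, so that agent $i$ has $O(|\mathcal A_i|^2g^3L)$ states. For every connected game, every disturbance satisfying Assumption 2.1 and all sufficiently small $\varepsilon$, the following hold.

i. From every initial state, $\limsup_k\|\phi_k-\pi_\varepsilon\|_1\le\varepsilon$ almost surely.

ii. If the disturbance is i.i.d., the joint state has a unique stationary distribution, and $\nu^\varepsilon$ converges to the uniform distribution on $\mathcal A^*$ as $\varepsilon\to0$. Thus a profile is stochastically stable if and only if it maximises the expected welfare.

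The factor $g^3$ may grow arbitrarily slowly. It can be removed when the rule is tuned to a class of games, and the number of states is then of optimal order.

**Theorem 4.3.** Fix $n$, action sets with at least two elements each, $q\ge1$, $\tau\ge0$ and $0<\Delta\le1/4$. There is a constant $C$, depending only on these data, with the following property. Let $0<\delta\le\gamma\le1/4$. Let $\mathcal G_\gamma$ be the class of games with gap $\Delta$ and margin $\gamma$ at resolution $q$ whose disturbance satisfies Assumption 2.1 with constant $\tau$.

i. For suitable parameters, our rule has at most $C\gamma^{-1}\ln(1/\delta)$ states per agent, and has error at most $\delta$ throughout $\mathcal G_\gamma$ from every initial state.

ii. Suppose that a rule has error at most $\delta$ throughout $\mathcal G_\gamma$, and that one of its agents is an automaton with $S$ states. Then $S\ge\frac18\gamma^{-1}\ln(1/\delta)$. This holds even if the other agents have clocks and unlimited memory.

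### 4.2 Alarms and Tests

In Lemmas 4.4–4.8, the game has margin $\gamma$ at resolution $q$, Assumption 2.1 holds, and
$$
q\,\theta^{-(3n+7)}\le(1+\gamma)^H,\qquad H\le\theta^{-1/2},\qquad\theta\le\theta_0 .
\tag{2}
$$
The small constant $\theta_0$ and the constants in $O(\cdot)$ depend only on $n$, $|\mathcal A|$ and $\tau$. Each lemma starts from an almost surely finite stopping time $\sigma$. Probabilities and expectations are conditional on $\mathcal F_\sigma$, except as stated in Lemma 4.6.

Let $\mathbb D$ be the set of states in which all agents are discontent. Call a state *quiet* if nobody is discontent or testing and all counters are zero.

**Lemma 4.4 (false alarms).** Suppose that $z_\sigma$ is quiet, and let $\sigma'\ge\sigma$ be a stopping time such that nobody is discontent at any time in $[\sigma,\sigma')$. The probability of an alarm in these steps is at most $2nr\,\mathbf E(\sigma'-\sigma)$.

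**Lemma 4.5 (spread of discontent).** Suppose that at time $\sigma$ somebody is discontent and nobody is resting. Let $\sigma'$ be the first time from $\sigma$ on at which the state is in $\mathbb D$ or somebody is resting. Then $\mathbf E(\sigma'-\sigma)=O(\theta/\lambda_{\mathcal D})$ and $\mathbf P(z_{\sigma'}\notin\mathbb D)=O(\theta)$.

Realise the probability $u$ in a test by comparing $u$ with an independent uniform variable. The *virtual test at $a$* uses the same $K$, sampling coins and uniform variables as the real test, but the payoffs $\mathcal U_i(a,w_k)$. The two tests have the same outcome if $a$ is played throughout the real one.

**Lemma 4.6 (tests).** Suppose that agent $i$ has just entered mood $\mathcal T$ at time $\sigma$, and condition on the whole past except the draw of $K$. The virtual test at $a$ is passed with probability $\varepsilon^{1-\mu_i(a)}+O(L\theta)$. The real test has expected duration at most $1+L/\theta$.

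### 4.3 Cycles

**Lemma 4.7 (recovery).** From any state, the expected time to reach $\mathbb D$ is $O(1/\lambda_{\mathcal C})$.

A *cycle* starts at a time when the state is in $\mathbb D$, and ends when the state first returns to $\mathbb D$ after leaving it. Put
$$
p(a)=\frac{\varepsilon^{\,n-\mathcal W(a)}}{|\mathcal A|},\qquad Z=\sum_ap(a)\ge\varepsilon^n,\qquad\Lambda=1-(1-\lambda_{\mathcal C})^n .
$$

**Lemma 4.8 (one cycle).** The expected length of a cycle is at most $(Z+O(L\theta))/\Lambda$. The expected number of its steps in which $a$ is played is at least $(p(a)-O(L\theta))/\Lambda$.

### 4.4 Limits of Finite Memory

The next lemma is a version of the bound of [11, 12] in which the inputs may depend on the past in any way.

**Lemma 4.9.** Consider an automaton with $S$ states and a fixed initial distribution. In step $k$ it chooses an action $o_k$ and then receives an input $y_k\in\{0,1\}$. Let $0<\gamma<1$. Suppose that in each of two environments, labelled $+$ and $-$, the probability of $y_k=1$ given the whole past and $o_k$ lies in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$. For a set $B$ of actions, let
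$$
e^+=\limsup_k\frac1k\sum_{t<k}\mathbf P^+(o_t\notin B),\qquad e^-=\limsup_k\frac1k\sum_{t<k}\mathbf P^-(o_t\in B).
$$
Then $\max\{e^+,e^-\}\ge1/(1+\kappa^{2S-2})$, where $\kappa=\frac{1+\gamma}{1-\gamma}$.

Lemma 4.8 is proved in Appendix B, and the other lemmas in Appendix A.

### 4.5 Proof of the Main Results

We first show that under (2), from every initial state,
$$
\limsup_k\|\phi_k-\pi_\varepsilon\|_1=O(L\varepsilon^{c-n})\quad\text{almost surely.}
\tag{3}
$$

Lemma 4.7 holds from every stopping time. By Markov's inequality, the time to reach $\mathbb D$ therefore has a geometric tail, uniformly in the past. So does the time to leave $\mathbb D$. Hence the trajectory consists of a finite initial segment followed by cycles whose lengths have bounded conditional second moments.

Apply (F3) to the cycle lengths and to the numbers of plays of $a$, each centred at its conditional mean. By Lemma 4.8 there is $\eta=O(L\theta)$ such that, almost surely, the first $M$ cycles have total length at most $M(Z+\eta)/\Lambda+o(M)$ and contain at least $M(p(a)-\eta)/\Lambda-o(M)$ plays of $a$. For $k$ in cycle $M+1$, compare the plays in the first $M$ cycles with the length of the first $M+1$. This gives
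$$
\liminf_k\phi_k(a)\ge\frac{p(a)-\eta}{Z+\eta}\ge\frac{p(a)}Z-\frac{2\eta}Z\ge\pi_\varepsilon(a)-2\eta\varepsilon^{-n}.
$$
Since $\|\phi_k-\pi_\varepsilon\|_1=2\sum_a(\pi_\varepsilon(a)-\phi_k(a))^+$, we obtain (3).

**Proof of Theorem 4.2.** By Lemma 4.1, the game has a fixed margin $\gamma$ at resolution $g$ for all small $\varepsilon$. The first condition in (2) follows from
$$
\ln g+(3n+7)gL\le g^2L\ln(1+\gamma),
$$
which holds for large $g$. The other two hold for small $\varepsilon$, because $H\le L^3+1$ and $\theta\le\varepsilon$. The right side of (3) is $O(L\varepsilon^{g-n})$, which is eventually below $\varepsilon$. This proves i.

For i.i.d. disturbances, $(z_k)$ is a finite time-homogeneous Markov chain. The set $\mathbb D$ is accessible from every state. Any state of $\mathbb D$ leads to any other in one step, when all agents refresh and no timer rings. Thus there is a single recurrent class, the stationary distribution is unique, and $\phi_k\to\nu^\varepsilon$ almost surely. Statement i gives $\|\nu^\varepsilon-\pi_\varepsilon\|_1\le\varepsilon$, and $\pi_\varepsilon$ converges to the uniform distribution on $\mathcal A^*$. ∎

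**Proof of Theorem 4.3.** i. Here constants may also depend on $q$ and $\Delta$. Take $c=2n+1$ and $\varepsilon=\varepsilon_0\delta^{1/\Delta}$, where $\varepsilon_0$ is a small constant. Let $H$ be the least integer satisfying the first condition in (2). Since $\ln(1+\gamma)\ge\gamma/2$, we have $H=O(L/\gamma)$. Also $\varepsilon\le\delta\le\gamma$, so for small $\varepsilon_0$,
$$
H=O(L/\varepsilon)\le\varepsilon^{-5/2}\le\theta^{-1/2}
$$
and (2) holds. By (3) and the reverse Fatou lemma, the error is at most
$$
|\mathcal A|\varepsilon^\Delta+O(L\varepsilon^{n+1})=O(\varepsilon_0^\Delta\,\delta).
$$
This is at most $\delta$ for small $\varepsilon_0$. Finally $L=O(\ln(1/\delta))$, and Remark 2.3 bounds the number of states.

ii. Let the automaton be agent 1. Split each action set into two nonempty classes labelled $0$ and $1$, and write $a_j$ for the label of agent $j$'s action, with $a_{n+1}=a_1$. Let the disturbance be i.i.d. and uniform on $[0,1]$. Define two games by $\mathcal U_i^\pm(a,w)=\mathbf 1\{w\le\mu_i^\pm(a)\}$, where
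$$
\mu_1^\pm(a)=\frac{1-\gamma}2+\gamma a_2,\qquad\mu_i^\pm(a)=\frac12\pm\frac{a_i+a_{i+1}-1}2\quad(i\ge2).
$$
The threshold $x=0$ witnesses each edge $i+1\to i$ with a difference of at least $\gamma$. The welfare is affine in the labels. The coefficient of $a_1$ is $\pm\frac12$, that of $a_2$ is $\gamma\pm\frac12$, and the others are $\pm1$. Hence both games lie in $\mathcal G_\gamma$, and optimal play requires $a_1=1$ in the first and $a_1=0$ in the second.

The payoffs of agent 1 satisfy the hypothesis of Lemma 4.9, however the other agents behave. Therefore $\kappa^{2S-2}\ge1/\delta-1\ge\delta^{-3/4}$. Since $\ln\kappa\le2\gamma/(1-\gamma)\le8\gamma/3$, we get $S\ge\frac9{64}\gamma^{-1}\ln(1/\delta)$. ∎

## 5 Examples

The first example separates Theorem 4.2 from Theorem 3.1, and shows that the state space must grow even in the setting of [1].

**Example 1.** Let $\mathcal A_i=\mathbb W=\{0,1\}$, let the disturbance be i.i.d., and set
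$$
\mathcal U_i(a,w)=\frac12+\frac{a_{i+1}-a_i}4+\frac{a_i(2w-1)}{16},\qquad a_{n+1}=a_1 .
$$
Here $\rho=1/8$. For every nonempty $J\subsetneq N$ there is an agent $i\notin J$ whose cyclic successor lies in $J$, and that successor can change $\mathcal U_i$ by $1/4$. The game is thus $\rho$-interdependent. The sum of the utilities is $\frac n2+\frac{2w-1}{16}\sum_ia_i$.

Suppose that $\mathbf P_w(1)=1/4$. Theorem 3.1 selects $(1,\dots,1)$, the unique *minimiser* of the expected welfare. Theorem 4.2 selects the maximiser $(0,\dots,0)$.

If instead $\mathbf P_w(1)=3/4$, the maximiser is $(1,\dots,1)$. Now take any rule in which agent $i$ is an automaton with $S_i$ states. Together the agents form one automaton with $S=\prod_iS_i$ states, action $a_k$ and input $w_k$. By Lemma 4.9 with $\gamma=1/2$, the error under one of the two laws is at least $1/(1+9^{S-1})$. No choice of transition probabilities on a fixed finite state space, such as that of [1], makes both errors tend to zero.

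The second example shows that connectedness cannot be dropped, whatever the memory. It is a graph version of the impossibility argument in [2].

**Example 2.** Let $\Gamma$ be any directed graph on $N$, without loops, that is weakly but not strongly connected. It has a strong component $J$ that no edge enters and that some edge $j\to i$ leaves. With binary actions and no disturbance, set
$$
\mathcal U_l^\pm(a)=\frac12+\sum_{l':\,l'\to l}\beta_{l'l}\,a_{l'},
$$
where $\beta_{ji}=\pm1/4$ and all other edge weights equal $1/(8n)$. Both games have influence graph $\Gamma$. Optimal play requires $a_j=1$ in the first game and $a_j=0$ in the second.

The payoffs in $J$ depend only on the actions in $J$, and they are the same in both games. Under any payoff-based rule, the actions of $j$ therefore have the same law in both. The error is at least $1/2$ in one of them. So, among weakly connected influence graphs, the strongly connected ones are exactly those on which the optimum can always be learnt.

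## 6 Conclusions

Time-invariant automata that observe only their own payoffs can maximise the expected welfare in every connected game, under disturbances of unknown size and law. For a fixed class of games, each agent needs $\log_2(\gamma^{-1}\ln(1/\delta))+O(1)$ bits, and this many suffice.

The rule is slow, since a content profile is held for about $2^H\theta/n$ steps. It would be useful to know the best convergence time attainable with optimal memory. We also leave open the optimal dependence on $n$ and $\Delta$, and whether a rule that knows nothing about the game can avoid the slowly growing factor in Theorem 4.2.

## References

[1] C. Ramesh, M. Schmitt and J. Lygeros, "Distributed learning in the presence of disturbances," arXiv:1603.09258, 2016.

[2] J. R. Marden, H. P. Young and L. Y. Pao, "Achieving Pareto optimality through distributed learning," *SIAM J. Control Optim.*, vol. 52, 2014.

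[3] H. P. Young, "Learning by trial and error," *Games Econ. Behav.*, vol. 65, 2009.

[4] B. S. R. Pradelski and H. P. Young, "Learning efficient Nash equilibria in distributed systems," *Games Econ. Behav.*, vol. 75, 2012.

[5] A. Menon and J. S. Baras, "A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization," *Proc. IEEE CDC*, 2013.

[6] J. Taupin, X. Leturc and C. J. Le Martret, "Improved trial and error learning for random games," arXiv:2509.18955, 2025.

[7] I. Bistritz and A. Leshem, "Game of Thrones: Fully distributed learning for multi-player bandits," arXiv:1810.11162, 2018.

[8] S. T. Kiremitci, A. S. Donmez and M. O. Sayin, "Decentralized optimal equilibrium learning in stochastic games via single-bit feedback," arXiv:2602.12830, 2026.

[9] G. C. Chasparis, "Aspiration-based perturbed learning automata in weakly-acyclic games with noisy utility measurements," arXiv:2511.18418, 2025.

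[10] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," arXiv:1809.08151, 2018.

[11] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[12] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[13] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[14] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," *Proc. ACM STOC*, 2017.

[15] J. M. Greenberg and S. P. Hastings, "Spatial patterns for discrete models of diffusion in excitable media," *SIAM J. Appl. Math.*, vol. 34, 1978.

[16] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, 1993.

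## Appendix A: Proofs of the Lemmas

**Proof of Lemma 4.1.** Fix a nonempty $J\subsetneq N$ and any $a,w$. Take $i$, $a'_J$ and $w'$ from $\rho$-interdependence. All values of $\mathcal U_i(a,\cdot)$ lie within $\rho$ of $\mathcal U_i(a,w)$. Hence the payoff $\mathcal U_i(a'_J,a_{-J},w')$ is impossible at $a$, while it has positive probability at $(a'_J,a_{-J})$. The two payoff laws therefore differ. Changing the coordinates in $J$ one at a time, we find an edge $j\to i$ with $j\in J$. Every nonempty proper subset has an outgoing edge, so the graph is strongly connected.

For the second claim, note that distribution functions are right-continuous, and that ours agree at $1$. Each edge is thus witnessed by a fixed positive difference on an interval of positive length in $[0,1)$. There are finitely many edges, and $X_q$ meets all these intervals when $q$ is large. ∎

We next record some consequences of (2). Since $\gamma\le1$, we have $r\le\theta^{3n+7}$ and $L\le\ln(1/\theta)\le H$. Put $\xi=(2\tau+1+n)\theta$. For small $\theta_0$,
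$$
\xi H\le\tfrac14,\qquad1+H/\theta\le2\theta^{-3/2}\le\theta/\lambda_{\mathcal D},\qquad\theta^{-2n}\le\theta/\lambda_{\mathcal D}.
\tag{4}
$$
Whatever its counter, a testing agent changes mood within expected time $1+H/\theta$.

**Lemma A.1 (one sample).** Let $\sigma+t$ be the first step from $\sigma$ on in which agent $i$ samples. Let $f_0,f_1:\mathbb W\to[0,1]$ be chosen from a finite family of measurable functions on the basis of $\mathcal F_\sigma$. Then
$$
\Big|\mathbf E[f_{t\bmod2}(w_{\sigma+t})\mid\mathcal F_\sigma]-\frac12\int(f_0+f_1)\,d\mathbf P_w\Big|\le(2\tau+1)\theta .
$$

*Proof.* It suffices to work on each event $\{\sigma=k\}$. The delay $t$ takes the value $l\ge0$ with probability $\theta(1-\theta)^l$, independently of $\mathcal F_k$ and of the disturbance. The law of the future disturbances given $\mathcal F_k$ equals their law given $w_0,\dots,w_{k-1}$.

Within each parity class of $l$, the weights decrease and are at most $\theta$. By Assumption 2.1 and summation by parts, replacing the conditional means by the $\mathbf P_w$-means changes the contribution of a class by at most $\tau\theta$. For the odd class we use the assumption at $k+1$ and the tower property. The classes have total weights $\frac12\pm\frac{\theta}{2(2-\theta)}$, which accounts for a further error of at most $\theta$. ∎

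**Proof of Lemma 4.4.** Fix an agent $i$ and a stopping time at which nobody is discontent. As long as nobody refreshes or becomes discontent, the played profile $a$ and the threshold $x_i$ stay constant, and $s_i$ alternates. Apply Lemma A.1 to $\mathbf 1\{\mathcal U_i(a,\cdot)\le x_i\}$ and its complement. With these frozen data, the next sample of $i$ is a match with probability at most $\frac12+(2\tau+1)\theta$. By (F1), somebody refreshes before that sample with probability at most $n\theta^2/\theta$. Hence the probability that the next sample is a match, with nobody discontent until then, is at most $\frac12+\xi$.

Let $E_{i,k}$ be the event that the first $H$ samples of $i$ from step $k$ on are matches, and that nobody is discontent from time $k$ until the last of them. Iterating the last bound and using (4),
$$
\mathbf P(E_{i,k}\mid\mathcal F_k)\le(\tfrac12+\xi)^H\le re^{2\xi H}\le2r .
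$$
All counters vanish at $\sigma$, and an agent that becomes a listener does so with counter zero. An alarm of $i$ in a step $k'\in[\sigma,\sigma')$ therefore implies $E_{i,k}$, where $k\in[\sigma,k']$ is the last time at which $i$ was a listener with counter zero. Now apply (F1). ∎

**Proof of Lemma 4.5.** We claim that from any stopping time before $\sigma'$, the expected time until some mood changes is $O(\theta/\lambda_{\mathcal D})$.

At such a time the discontent agents form a nonempty proper subset of $N$. Hence there is an edge $j\to i$ with $j$ discontent and $i$ not discontent, witnessed by $F_i(a,x)-F_i(a',x)\ge\gamma$ with $x\in X_q$. Agent $i$ is not resting. If it is testing, the claim follows from (4). Assume then that it is a listener.

An *attempt* consists of one step, followed by the steps that $i$ needs to take $H$ further samples. Its expected duration is $1+H/\theta$. It succeeds if some mood changes during it.

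In the first step, with probability at least $\theta^{3n}/(q|\mathcal A|^2)$, all agents refresh and make draws that have the following effect, provided no mood changes.

- Agent $i$ has threshold $x$.
- Every agent $l\ne j$ has $b_l=a_l$, and also $\bar a_l=a_l$ if it is discontent.
- Agent $j$ plays $a_j$ when $s_i=1$, and $a'_j$ when $s_i=0$.

The last requirement is met by one choice of $(\bar a_j,b_j)$ whatever bits are drawn, because $s_i$ and $s_j$ both flip in every step.

Call a later sample of $i$ a *virtual match* if it would be a match were this alternation to continue. By Lemma A.1, each successive sample is a virtual match with conditional probability at least
$$
\tfrac12\big(F_i(a,x)+1-F_i(a',x)\big)-(2\tau+1)\theta\ge\tfrac{1+\gamma}2-(2\tau+1)\theta .
$$
A refresh occurs in the steps up to and including that sample with conditional probability at most $n\theta$. So the next $H$ samples are virtual matches, with no refresh, with probability at least
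$$
\big(\tfrac{1+\gamma}2-\xi\big)^H\ge r(1+\gamma)^H(1-2\xi H)\ge\tfrac12r(1+\gamma)^H .
$$
On this event, either some mood changes earlier or $i$ raises an alarm. By (2), an attempt succeeds with probability at least $r\theta^{-7}/(2|\mathcal A|^2)$. By (F2) and (4), the expected waiting time is $O(\theta^{11/2}/r)=O(\theta/\lambda_{\mathcal D})$. This proves the claim.

Until somebody rests, moods move only forwards in the order $\mathcal V,\mathcal T,\mathcal C,\mathcal D$. Thus at most $3n+1$ steps in $[\sigma,\sigma')$ change a mood, and $\mathbf E(\sigma'-\sigma)=O(\theta/\lambda_{\mathcal D})$. By (F1), the timer of a discontent agent rings in this interval with probability $O(\theta)$. If none rings, then $z_{\sigma'}\in\mathbb D$. ∎

**Proof of Lemma 4.6.** Write $\mu=\mu_i(a)$. By Lemma A.1 with $f_0=f_1=\mathcal U_i(a,\cdot)$, each sample of the virtual test decreases the counter with conditional probability within $\xi$ of $\mu$. By induction, a virtual test that starts with counter $h$ is passed with probability within $h\xi$ of $\mu^h$, where $0^0=1$. Moreover,
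$$
\mathbf E\mu^K=e^{-L(1-\mu)}=\varepsilon^{1-\mu},\qquad\mathbf P(K>H)\le2^{-H}\mathbf E2^K=r/\varepsilon\le\theta .
$$
Averaging over $K$ gives a total error of at most $L\xi+\theta$. The real test needs at most $K$ samples and one further step, which gives the bound on its duration. ∎

**Proof of Lemma 4.7.** We use attempts with four parts. An attempt is abandoned as soon as a part fails.

*Part 1.* Wait until the state is quiet. The part fails if a resting agent's timer rings first, or in the same step. Until such a timer rings, moods move only forwards in the order $\mathcal V,\mathcal T,\mathcal C,\mathcal D,\mathcal R$, so there are at most $4n$ changes. From a state that is not quiet, a mood change or a quiet state occurs within expected time $1/\lambda_{\mathcal D}$. This is immediate if somebody is discontent, and follows from (4) if somebody is testing. Otherwise a simultaneous refresh of all agents suffices, and it takes expected time $\theta^{-2n}\le1/\lambda_{\mathcal D}$. The part thus has expected duration $O(1/\lambda_{\mathcal D})$. By (F1), it fails with probability $O(\lambda_{\mathcal R}/\lambda_{\mathcal D})=O(\theta)$.

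*Part 2.* Wait until nobody is resting. The part fails at any mood change other than $\mathcal R\to\mathcal V$. Its expected duration is at most $n/\lambda_{\mathcal R}$. Failure requires a listener's timer or an alarm. By (F1) and Lemma 4.4, it has probability $O((\lambda_{\mathcal V}+r)/\lambda_{\mathcal R})=O(\theta)$.

*Part 3.* All agents are now listeners. Wait until somebody is discontent. At most $2n$ mood changes can precede this, and each wait for a change has expectation at most $1/\lambda_{\mathcal C}$. Nobody is resting at the end.

*Part 4.* Apply Lemma 4.5. The part fails if it does not end in $\mathbb D$.

An attempt has expected duration $O(1/\lambda_{\mathcal C})$ and reaches $\mathbb D$ with probability $1-O(\theta)\ge1/2$. The lemma follows from (F2). ∎

**Proof of Lemma 4.9.** Let $d_0$ be the initial distribution, $\alpha(o\mid z)$ the action kernel and $Q(z'\mid z,o,y)$ the update kernel. Fix $\beta\in(0,1)$ and put
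$$
d^\pm(z)=(1-\beta)\sum_k\beta^k\,\mathbf P^\pm(z_k=z).
$$
The corresponding discounted frequency of a triple $(z,o,y)$ can be written as $d^\pm(z)\,\alpha(o\mid z)\,v^\pm(y\mid z,o)$. Here $v^\pm(\cdot\mid z,o)$ is an average of conditional input distributions, so its entries lie in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$. We take it to be uniform if the pair $(z,o)$ never occurs. It follows that $d^\pm$ is stationary for the stochastic matrix
$$
M^\pm(z,z')=(1-\beta)d_0(z')+\beta\sum_{o,y}\alpha(o\mid z)\,v^\pm(y\mid z,o)\,Q(z'\mid z,o,y).
$$

Each of these matrices has a single recurrent class, because every state leads to every point of the support of $d_0$. Their entries satisfy $\kappa^{-1}M^-\le M^+\le\kappa M^-$. A spanning tree has $S-1$ edges, so Theorem 3.2 gives $d^+(z)\le\kappa^{2S-2}d^-(z)$ for every $z$.

Multiply by $\alpha(B\mid z)$, sum over $z$ and let $\beta\to1$. The upper limit of the Abel means of a bounded sequence is at most that of its Cesàro means. Hence $1-e^+\le\kappa^{2S-2}e^-$, and the claim follows. ∎

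## Appendix B: Calculation for One Cycle

This appendix proves Lemma 4.8. Let the cycle start at $\sigma_0$. We use throughout that $\lambda_{\mathcal C}\le\Lambda\le n\lambda_{\mathcal C}$.

**Probing.** Say that agent $i$ is *probing* if it is not discontent and $b_i\ne\bar a_i$. Every agent is discontent at $\sigma_0$, and has $b_i=\bar a_i$ on leaving that mood. Probing therefore occurs only within a *spell*, which starts when a refresh takes the branch of probability $\theta$ and lasts until that agent's next refresh. In each step a given agent starts a spell with probability at most $\theta^3$, and a spell has expected length $\theta^{-2}$. By (F1), for every stopping time $\sigma'\ge\sigma_0$,
$$
\mathbf E\,\#\{k\in[\sigma_0,\sigma'):\text{somebody is probing at time }k\}\le n\theta\,\mathbf E(\sigma'-\sigma_0).
\tag{5}
$$

**Stage 1.** This stage ends at the time $\sigma_1$ when all agents are resting, or when a resting agent's timer has rung. We call the latter an *accident*, and in that case set $\sigma_2=\sigma_1$. The expected duration is at most $n/\lambda_{\mathcal D}$, so the accident has probability $O(\theta)$.

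The baselines that the agents draw on first leaving $\mathcal D$ are independent and uniform. For each $a$, the stage therefore ends without accident and with baseline profile $a$ with probability $1/|\mathcal A|-O(\theta)$. The state is then quiet.

**Stage 2.** This stage ends at the first time $\sigma_2$ at which somebody is discontent or all agents are content. Until then, moods move forwards in the order $\mathcal R,\mathcal V,\mathcal T,\mathcal C$, and each wait for a change has expectation at most $1/\lambda_{\mathcal V}$. Hence
$$
\mathbf E(\sigma_2-\sigma_0)=O(1/\lambda_{\mathcal V}).
\tag{6}
$$
The expected number of steps of the stage with a resting agent is at most $n/\lambda_{\mathcal R}$. By Lemma 4.6 and (4), the expected number with a testing agent is at most $n(1+L/\theta)\le n/\lambda_{\mathcal R}$.

The following events in Stage 2 also count as accidents.

(a) *An alarm occurs, or a content agent's timer rings.* By Lemma 4.4, (F1) and (6), this has probability $O((r+\lambda_{\mathcal C})/\lambda_{\mathcal V})=O(\theta)$.

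(b) *A vigilant agent's timer rings while somebody is resting or testing, or two such timers ring together.* By (F1), this has probability $O(\lambda_{\mathcal V}/\lambda_{\mathcal R})+O(\lambda_{\mathcal V}^2/\lambda_{\mathcal V})=O(\theta)$.

(c) *Somebody is probing while somebody is testing.* This can arise in three ways.

- A vigilant agent's timer rings while somebody is probing. By (5) and (6), this has probability $n\lambda_{\mathcal V}\cdot O(\theta/\lambda_{\mathcal V})=O(\theta)$.
- A spell starts in the same step in which such a timer rings. This has probability $O(\theta^3)$.
- A spell starts during a test. This has probability $O(\theta^3(1+L/\theta))=O(\theta)$.

Let $\mathsf A$ be the event of an accident in Stage 1 or Stage 2. Then $\mathsf A\in\mathcal F_{\sigma_2}$ and $\mathbf P(\mathsf A)=O(\theta)$. Outside $\mathsf A$, all agents become vigilant and then test one at a time, and the baseline profile is played throughout each test. The stage ends at the first failed test or when all $n$ tests have been passed. In both cases nobody is resting at $\sigma_2$.

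**Probability of acceptance.** Let $G_a$ be the event that $\mathsf A$ does not occur and that at $\sigma_2$ all agents are content with baseline profile $a$. We claim that
$$
\mathbf P(G_a)=p(a)+O(L\theta).
\tag{7}
$$

Put $p_i=\varepsilon^{1-\mu_i(a)}$. For $0\le l\le n$, let $G^l$ be the event that Stage 1 ends without accident and with baseline $a$, and that $l$ tests are then passed in Stage 2 with no accident up to the end of the $l$th. On $G^l$, let $\Pi_l$ be the product of the $p_i$ over the agents who are not among the first $l$ to test. Off $G^l$, let $\Pi_l=0$. Then
$$
\mathbf E\Pi_0=p(a)+O(\theta),\qquad\mathbf E\Pi_n=\mathbf P(G_a).
$$

Let $l<n$. On $G^l$, except on a subset of $\mathsf A$, a single further agent $i$ starts a test with no accident so far. This event, the identity of $i$ and $\Pi_l$ are determined by the past at the start of the test, and do not involve its draw of $K$. By Lemma 4.6, the virtual test at $a$ is passed with conditional probability $p_i+O(L\theta)$. Outside $\mathsf A$, it is passed exactly when $G^{l+1}$ occurs. Therefore
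$$
|\mathbf E\Pi_{l+1}-\mathbf E\Pi_l|\le O(L\theta)+2\mathbf P(\mathsf A).
$$
Summing over $l$ proves (7).

**Stage 3.** On $\bigcup_aG_a$, let $\sigma_3$ be the first time after $\sigma_2$ at which somebody is discontent. Elsewhere set $\sigma_3=\sigma_2$. In each step of this stage, some timer rings with probability $\Lambda$. At most one step contains a ring, since a ring ends the stage. The equality case of (F1) gives
$$
\Lambda\,\mathbf E[(\sigma_3-\sigma_2)\mathbf 1_{G_a}]=\mathbf P(G_a\text{ and a timer rings in Stage 3})\le\mathbf P(G_a).
\tag{8}
$$
With (6), this shows that $\mathbf E(\sigma_3-\sigma_0)=O(1/\lambda_{\mathcal C})$.

If no timer rings, the stage ends with an alarm. Lemma 4.4, applied on $[\sigma_1,\sigma_3)$, bounds the probability of this by $O(r/\lambda_{\mathcal C})=O(\theta)$. Hence (7) and (8) yield
$$
\mathbf E[(\sigma_3-\sigma_2)\mathbf 1_{G_a}]=\frac{p(a)+O(L\theta)}\Lambda .
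\tag{9}
$$
On $G_a$, the profile $a$ is played in every step of Stage 3 in which nobody is probing. By (5), the expected number of exceptional steps is $O(\theta/\lambda_{\mathcal C})=O(\theta/\Lambda)$. This proves the second assertion of Lemma 4.8.

**Stage 4.** The state has left $\mathbb D$ by time $\sigma_1$ and cannot return before $\sigma_3$. The cycle thus ends at the first visit to $\mathbb D$ from $\sigma_3$ on.

On $\mathsf A$, this takes conditional expected time $O(1/\lambda_{\mathcal C})$ by Lemma 4.7. Outside $\mathsf A$, somebody is discontent and nobody is resting at $\sigma_3$. By Lemmas 4.5 and 4.7, the remaining expected time is then
$$
O(\theta/\lambda_{\mathcal D})+O(\theta)\cdot O(1/\lambda_{\mathcal C}).
$$
Since $\mathbf P(\mathsf A)=O(\theta)$, Stage 4 has expected duration $O(\theta/\Lambda)$. By (1) and (6), so do Stages 1 and 2 together. Adding the sum of (9) over $a$ shows that the expected length of the cycle is at most $(Z+O(L\theta))/\Lambda$. ∎
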